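\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}
\newcommand{\bx}{\bar x}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{The Cost of Coupled Streams in\\ Decentralized Markov Chain Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized Markov chain gradient descent (DMGD), every node of a network takes its samples from a Markov chain. We ask what can be guaranteed when the chains of different nodes may depend on one another in any way. For $L$-smooth nonconvex finite sums with bounded gradients, we show that $O(\tau\epsilon^{-4}+(\kappa+\chi)\epsilon^{-3})$ iterations bring the mean squared gradient below $\epsilon^2$. Here $\tau$ is the mixing time of the chain, $\chi$ is the inverse spectral gap of the network, and $\kappa=\sum_{i\ge2}(1-|\lambda_i|)^{-1}$ involves every eigenvalue of the chain. We prove a lower bound of the same form for DMGD, with the relaxation time in place of $\tau$, for all nonincreasing stepsizes bounded by $1/L$. It holds in high dimension, for lazy vertex-transitive chains and networks, when the problem parameters are at most $\exp(c\epsilon^{-1/2})$. In this range, two nodes that read one i.i.d.\ stream with a time lag can force constant-stepsize DMGD to take a number of iterations proportional to the number of states. Discarding samples at random makes this dependence logarithmic, at the price of higher powers of $1/\epsilon$ and a factor equal to the number of nodes.
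\end{abstract}

\section{Introduction}
Suppose that $m$ nodes of a connected network seek a stationary point of
\begin{equation}\label{model}
f(x)=\frac1m\sum_{i=1}^m f_i(x),\qquad f_i(x)=\frac1M\sum_{a=1}^M f_i^a(x),\qquad x\in\RR^n .
\end{equation}
At time $k$, node $i$ can differentiate only the component with index $j_{i,k}$, and its \emph{stream} $(j_{i,k})_{k\ge0}$ is a Markov chain. Sun and Li \cite{sunli} introduced DMGD for this problem. Their rate is expressed through the second eigenvalues of the chain and of the network. They also observe that a tuned constant stepsize gives $\EE\|\nabla f\|^2\le\epsilon^2$ after $\widetilde O(\epsilon^{-4})$ iterations.

Their hypotheses prescribe the law of each stream and leave the joint law free. Their proof, however, replaces conditioning on the past of the network by conditioning on an earlier state of one node. This is valid for independent streams, a case that we do not question. It fails when one node sees data before another does. Examples are sensors placed along a flow, and workers reading a common log at different offsets. Two questions follow.

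\noindent\textbf{The rate under coupling.} How fast is DMGD if each stream is Markov and nothing more is known? Do the two second eigenvalues still determine the answer?

\noindent\textbf{The value of discarding samples.} DMGD is designed to use every state of the trajectory. Is this still sample-efficient when the streams are coupled?

We give an upper bound that is valid for every coupling, and we show that it is essentially the best possible for a large class of chains and networks.

\subsection{Prior Art}
Three lines of work are related to ours.

\noindent\textbf{Gradient methods with Markov sampling.}
For a single chain, early analyses include \cite{duchi,sun18}. The nonconvex complexity $\widetilde O(\tau\epsilon^{-4})$ is obtained in \cite{dorfman,even,beznosikov}. Even \cite{even} also proves a lower bound in terms of hitting times, in a model with no bound on the gradients. On networks with independent samples, decentralized SGD has an $\epsilon^{-4}$ term and a network term $\chi\epsilon^{-3}$ \cite{lian,kol20}. With Markov samples, Zeng, Doan and Romberg \cite{zeng} treat strongly monotone problems, and Huynh et al.\ \cite{huynh} treat nonconvex problems with independent clients.

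The closest upper bound that we know is due to Wai \cite{wai}. It permits dependence among the nodes, provided that one ergodic chain drives all of them, and its constants depend on the mixing of that joint chain. Two copies of a stream at lag $D$ fit this model if the state holds $D+1$ consecutive symbols. The enlarged chain then needs about $D$ steps to mix. Our upper bound does not depend on $D$ and needs no joint chain.

\noindent\textbf{Arbitrary sample orders.}
Koloskova et al.\ \cite{kol24} analyze SGD in windows of about $1/(\gamma L)$ steps, and we borrow this device. Their general bound uses conditional second moments of window sums given the past. These moments need not be small when the past reveals future samples. For a deterministic cyclic order they obtain a term $M\epsilon^{-3}$. We show that coupling can impose this cost on streams that are each i.i.d.

\noindent\textbf{Lower bounds and memorization.}
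The $\epsilon^{-4}$ lower bound for SGD is due to Drori and Shamir \cite{drori}. The idea of making the iterate record its samples comes from work on overfitting in Lipschitz convex optimization \cite{amir,schliserman}. The closest example is \cite{vansover}, where further passes over the data cause overfitting. In our setting every component is $L$-smooth, which limits how fast the iterate can act on what it has recorded. This limit determines the rate. The counting argument for our thinned method is adapted from adaptive data analysis \cite{dwork,blanc}.

\subsection{Our contributions}
All results concern $L$-smooth components with gradients bounded by $B$, and an initial gap of at most $\Delta$, where $\Delta\ge B^2/L$. Theorem~\ref{th1} shows that under every coupling DMGD needs at most
\begin{equation}\label{upper}
O\Big(L\Delta\Big[\frac{\tau B^2}{\epsilon^4}+\frac{(\kappa+\chi)B}{\epsilon^3}\Big]\Big)
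\end{equation}
iterations. The chain need not be reversible.

Theorem~\ref{th2} is the main result. It gives the lower bound \eqref{upper}, with the relaxation time in place of $\tau$, for every nonincreasing stepsize sequence bounded by $1/L$. It applies to each pair of a chain and a network whose matrices are positive semidefinite and walk-regular. The dimension is allowed to grow, and the parameters must obey the growth condition \eqref{growth}. The term $\kappa\epsilon^{-3}$ is the new one, and to our knowledge neither its sufficiency nor its necessity was known. Since $\kappa\ge M-1$, the number of states cannot be removed from the rate of \cite{sunli} unless the joint law is restricted.

Theorem~\ref{th3} shows that keeping one random sample from each block of the stream reduces the dependence on $M$ to $\ln M$. The sample bound has an extra factor $m$ and order $\epsilon^{-6}$.

\medskip
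\noindent\textbf{Notation}: $\|\cdot\|$ is the Euclidean or spectral norm, and $t_+=\max\{t,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\pi$ for the uniform distribution on $\{1,\dots,M\}$, ${\bf 1}_a$ for the indicator vector of state $a$, and $\nu(a)={\bf 1}_a-\pi$.

\section{DMGD with Coupled Streams}
\subsection{Preliminaries}
\textbf{Mixing matrix}: The matrix $W=[w_{il}]\in\RR^{m\times m}$ is symmetric and stochastic. With $P={\bf 1}{\bf 1}^\top/m$, we require $\rho:=\|W-P\|<1$ and put $\chi=1/(1-\rho)$.

\textbf{Markov chain}: The transition matrix $H$ is irreducible and aperiodic on $M\ge2$ states, with stationary distribution $\pi$. Its eigenvalues are $1=\lambda_1,\lambda_2,\dots,\lambda_M$, listed by decreasing modulus. The mixing time $\tau$ is the least $t\ge1$ such that any two rows of $H^t$ are within $1/2$ in total variation. We set
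\[
\trel=\frac1{1-|\lambda_2|},\qquad \kappa=\sum_{i=2}^M\frac1{1-|\lambda_i|}.
\]
For symmetric $H$, two rows of $H^t$ are within $\sqrt M|\lambda_2|^t$ in total variation, so $\tau\le C\trel\ln(2M)$. If also $H\succeq0$, then $\kappa$ is Kemeny's constant, the mean time needed to hit a uniformly chosen state.

\subsection{The Iteration}
All nodes start at the same deterministic point $x^0$. With deterministic stepsizes $\gamma_k>0$, DMGD performs
\begin{equation}\label{dmgd}
{\bf x}^{k+1}(i)=\sum_l w_{il}\,{\bf x}^k(l)-\gamma_k\nabla f_i^{j_{i,k}}({\bf x}^k(i)).
\end{equation}
As in \cite{sunli}, progress is measured at $\bx^k=\frac1m\sum_i{\bf x}^k(i)$.

\subsection{Key Challenge of Coupled Streams}
Under coupling, the iterate may contain information about the future of a stream, so no delay makes the gradients nearly unbiased. The following heuristic explains both bounds.

Over $N$ steps, the empirical distribution of a stream differs from $\pi$ by about $\sqrt{\kappa/N}$ in $\ell_1$. An iterate that knows which states will be overrepresented can move to a place where all those states push the same way. This creates a bias of $B\sqrt{\kappa/N}$. By smoothness, different sign patterns require places at distance about $B/L$ from one another. At speed $\epsilon$, such a trip takes $N\approx B/(L\gamma\epsilon)$ steps. The bias therefore reaches $\epsilon$ when $\gamma\approx\epsilon/(LB\kappa)$.

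\section{Convergence analysis under arbitrary coupling}
We use three assumptions throughout.
\begin{assumption}\label{a1}
Each $\nabla f_i^a$ is $L$-Lipschitz and has norm at most $B$ on $\RR^n$.
\end{assumption}
\begin{assumption}\label{a2}
Each $f_i$ is bounded below, and $f(x^0)-\inf f\le\Delta$ for a number $\Delta\ge B^2/L$.
\end{assumption}
\begin{assumption}\label{a3}
Each stream, viewed by itself, is a Markov chain with matrix $H$ and any initial law. The joint law of the streams is arbitrary.
\end{assumption}

\begin{theorem}\label{th1}
Under Assumptions \ref{a1}--\ref{a3}, DMGD with a constant stepsize $\gamma$ satisfies
\begin{equation}\label{th1r}
\min_{k<K}\EE\|\nabla f(\bx^k)\|^2\le C\Big(\frac{\Delta}{\gamma K}+\gamma LB^2\tau+\gamma^2L^2B^2(\kappa+\chi)^2\Big).
\end{equation}
\end{theorem}
For $\epsilon\le B$, the choice $\gamma=\frac cL\min\{\frac{\epsilon^2}{\tau B^2},\frac{\epsilon}{(\kappa+\chi)B}\}$ gives \eqref{upper}. The constant does not depend on $n$, on $m$, or on the Jordan form of $H$.

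The nonergodic conclusion of \cite{sunli} also survives every coupling. The proof is a pathwise argument in the tradition of \cite{kushner}.
\begin{proposition}\label{p1}
Under Assumptions \ref{a1}--\ref{a3}, if $\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$, then $\EE\|\nabla f(\bx^k)\|^2\to0$.
\end{proposition}

\section{A lower bound for DMGD}
\begin{assumption}\label{a4}
There are $m\ge2$ nodes. Both $H$ and $W$ are symmetric, positive semidefinite and walk-regular, meaning that each of their powers has a constant diagonal.
\end{assumption}
This covers i.i.d.\ sampling, complete averaging, and lazy walks on vertex-transitive graphs such as cycles, tori and hypercubes. Define
\[
K_\star=L\Delta\Big[\frac{\trel B^2}{\epsilon^4}+\frac{(\kappa+\chi)B}{\epsilon^3}\Big].
\]

\begin{theorem}\label{th2}
There is an absolute constant $c_0>0$ with the following property. Let $H,W$ satisfy Assumption \ref{a4}, let $\Delta\ge B^2/L$, and suppose that
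\begin{equation}\label{growth}
\epsilon\le c_0B,\qquad \ln^2(mK_\star)\le c_0B/\epsilon .
\end{equation}
For every nonincreasing sequence $(\gamma_k)$ with $\gamma_0\le1/L$, there are functions in dimension $n\le C(m+MK_\star)$, a starting point, and a coupling of stationary streams such that Assumptions \ref{a1}--\ref{a3} hold and
\[
\EE\|\nabla f(\bx^k)\|^2>\epsilon^2\qquad\text{for all }k<c_0K_\star .
\]
If the stepsize is constant, the coupling can be a fixed lag: there are a stationary chain $\xi$ and an integer $D\ge0$ with $j_{1,k}=\xi_{k+D}$ and $j_{i,k}=\xi_k$ for $i\ge2$.
\end{theorem}

Under these hypotheses, the $\epsilon^{-3}$ terms of Theorems \ref{th1} and \ref{th2} agree up to an absolute constant. The $\epsilon^{-4}$ terms differ by the factor $\tau/\trel=O(\ln M)$. The worst-case complexity of DMGD is thus $\Theta(K_\star)$ whenever $\tau=O(\trel)$ or $\kappa\ge\tau B/\epsilon$.

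For a concrete case, take two nodes, $W=P$, i.i.d.\ sampling, and $L=B=\Delta=1$. Independent streams need $O(\epsilon^{-4})$ iterations for every $M$. Coupled streams need $\Theta(\epsilon^{-4}+M\epsilon^{-3})$, for small $\epsilon$ and all $M\le\exp(c\epsilon^{-1/2})$.

\section{Randomly thinned DMGD}
Fix an integer $T\ge1$. At iteration $k$, node $i$ reads positions $kT,\dots,kT+T-1$ of its stream. It selects one of them uniformly, independently of the streams and of all other selections, and uses that state in \eqref{dmgd}. Unlike the method DSGD-$T$ in \cite{sunli}, this scheme needs no restart of the chain.

\begin{theorem}\label{th3}
Under Assumptions \ref{a1}--\ref{a3}, the thinned method with a constant stepsize $\gamma$ satisfies
\[
\frac1K\sum_{k<K}\EE\|\nabla f(\bx^k)\|^2\le C\Big(\frac{\Delta}{\gamma K}+\gamma LB^2+\gamma^2L^2B^2\chi^2+\frac{m\tau B^2\ln M}{T}\Big).
\]
\end{theorem}
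For $\epsilon\le B$ and tuned $\gamma,T$, each node reads $O(m\tau\ln M\cdot L\Delta[B^4\epsilon^{-6}+\chi B^3\epsilon^{-5}])$ samples, including those it discards. In the two-node example with $M=\lceil\epsilon^{-q}\rceil$, DMGD needs $\Omega(\epsilon^{-q-3})$ samples as $\epsilon\to0$. The thinned method needs $O(q\epsilon^{-6}\ln(1/\epsilon))$. Using every sample can therefore be worse by any fixed power of $1/\epsilon$.

\section{A consequence for continuous state spaces}
Proposition 1 of \cite{sunli} states a polynomial rate for continuous state spaces. Without a condition on the joint law, no such rate holds uniformly in the dimension.
\begin{proposition}\label{p2}
Let $m=2$, $W=P$ and $L=B=\Delta=1$, and let $\epsilon$ be sufficiently small. For every nonincreasing $(\gamma_k)$ with $\gamma_0\le1$, there are local losses with these bounds, in a dimension depending on $\epsilon$, and two coupled streams, each i.i.d.\ uniform on $[0,1]$, for which $\EE\|\nabla f(\bx^k)\|^2>\epsilon^2$ for all $k\le\exp(c\epsilon^{-1/2})$.
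\end{proposition}

\section{Proofs}
\subsection{Technical lemmas}
Let $\xi$ be a chain with matrix $H$, and let $\EE_\pi$ denote expectation under the stationary start. Lemma~\ref{conc} is a version of McDiarmid's inequality for Markov chains \cite{paulin}. We include its short proof.

\begin{lemma}\label{conc}
Let $\phi$ depend on finitely many $\xi_k$, and let changing $\xi_k$ change $\phi$ by at most $d_k$. Put $\sigma^2=\tau\sum_kd_k^2$. For any initial law and all $\alpha,t\ge0$,
\[
\ln\EE e^{\alpha(\phi-\EE_\pi\phi)}\le1+3\alpha^2\sigma^2,\qquad \Prob(|\phi-\EE_\pi\phi|\ge t)\le2e^{1-t^2/(12\sigma^2)} .
\]
\end{lemma}

\begin{lemma}\label{emp}
(a) For real weights $d_k$, we have $\EE_\pi\|\sum_kd_k\nu(\xi_k)\|_1^2\le2\kappa\sum_kd_k^2$.

(b) Let $H$ be as in Assumption \ref{a4}, and put $\mu(t)=\min\{t,\sqrt{\kappa t}\}$. There is an absolute $c_1\in(0,1]$ such that, for all weights $d_k\in[1,2]$,
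\[
c_1\mu(t)\le\EE_\pi\Big\|\sum_{k<t}d_k\nu(\xi_k)\Big\|_1\le4\mu(t).
\]
\end{lemma}

Unrolling \eqref{dmgd} shows that $(I-P){\bf x}^k$ has Frobenius norm at most $\sqrt mB\sum_{l<k}\gamma_l\rho^{k-1-l}$. Hence
\begin{equation}\label{avg}
\bx^{k+1}=\bx^k-\gamma_k\Big(\frac1m\sum_i\nabla f_i^{j_{i,k}}(\bx^k)+e^k\Big),\qquad \|e^k\|\le LB\sum_{l<k}\gamma_l\rho^{k-1-l}.
\end{equation}

\begin{lemma}\label{win}
Let $I=\{t_0,\dots,t_1-1\}$ satisfy $\Gamma:=\sum_{k\in I}\gamma_k\le1/(10L)$. Put $x=\bx^{t_0}$ and $g=\nabla f(x)$. For $t_0\le t\le t_1$, define
\[
\delta_{i,t}=\frac1\Gamma\sum_{k=t_0}^{t-1}\gamma_k\nu(j_{i,k}),\qquad Z_t=\frac1m\sum_i\Big\|\sum_a\delta_{i,t}(a)\nabla f_i^a(x)\Big\|,
\]
and let $Y=Z_{t_1}+\frac1\Gamma\sum_{t\in I}\gamma_tZ_t$ and $V=Y+\max_{k\in I}\|e^k\|$. On every sample path,
\begin{gather}
f(\bx^{t_1})-f(x)\le\Gamma\big(2V^2-\tfrac12\|g\|^2\big),\label{desc}\\
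L\|\bx^{t_1}-x\|\le\|g\|+V,\qquad L\|\bx^t-x\|\le\|g\|+V+Z_t.\label{move}
\end{gather}
\end{lemma}

The last lemma uses the convex-envelope method of \cite{azagra}.
\begin{lemma}\label{ext}
Let $F$ be $1$-smooth on $\RR^n$, with $|F|\le1$ and $\|\nabla F\|\le1$ on a finite set $X$. Then there is a $1$-smooth $\tilde F$ with $|\tilde F|\le2$ and $\|\nabla\tilde F\|\le3$ everywhere, and $\nabla\tilde F=\nabla F$ on $X$.
\end{lemma}

We need one further inequality. For weights $d_k\ge0$ on $t$ consecutive integers and $0\le\lambda<1$,
\begin{equation}\label{corr}
\sum_{k,l}d_kd_l\lambda^{|k-l|}\ge\frac{(\sum_kd_k)^2}{2+4t(1-\lambda)} .
\end{equation}
To see it, cut the interval into at most $1+2t(1-\lambda)$ pieces of length at most $\lceil1/(2-2\lambda)\rceil$. Within a piece $\lambda^{|k-l|}\ge1/2$. Drop the other terms and apply the Cauchy--Schwarz inequality.

\subsection{Proofs of the lemmas}
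\emph{Lemma \ref{conc}.} Cut time into blocks of length $\tau$, numbered from $0$, and let $D_l$ be the sum of the $d_k$ in block $l$. Then $\sum_lD_l^2\le\sigma^2$. Two copies of the chain can be coupled to agree from time $q\tau$ on with probability at least $1-2^{-q}$. So changing block $l$ changes the conditional expectation of $\phi$, given blocks $0,\dots,l$, by at most $D_l+\sum_{q\ge0}2^{-q}D_{l+1+q}$. By Young's convolution inequality, the squares of these numbers sum to at most $9\sigma^2$. Hoeffding's lemma gives $\ln\EE e^{\alpha(\phi-\EE\phi)}\le\frac98\alpha^2\sigma^2$.

The same coupling gives $|\EE\phi-\EE_\pi\phi|\le\sum_l2^{-l}D_l\le2\sigma$. Since $2\alpha\sigma\le1+\alpha^2\sigma^2$, the first claim follows. The second is the Chernoff bound for $\pm\phi$.

\medskip
\emph{Lemma \ref{emp}.} (a) We have $\|\cdot\|_1^2\le M\|\cdot\|^2$ and $M\EE_\pi\langle\nu(\xi_0),\nu(\xi_t)\rangle=\operatorname{tr}H^t-1$. Moreover $\sum_{t\ge0}|\operatorname{tr}H^t-1|\le\kappa$. Expand the square and use $2|d_kd_l|\le d_k^2+d_l^2$.

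(b) The upper bound follows from (a) and $\|\nu(a)\|_1\le2$. For the lower bound, first let $t\ge\kappa$. Fix a state $a$, put $p=1/M$, and let $S$ be coordinate $a$ of the sum. Walk-regularity gives
\[
q_j:=(H^j)_{aa}-p=p\sum_{i\ge2}\lambda_i^j\ge0,\qquad\sum_{j\ge0}q_j=p\kappa .
\]
By \eqref{corr}, $\EE S^2=p\sum_{k,l}d_kd_lq_{|k-l|}\ge p^2t\kappa/6$.

Put $A={\bf 1}_a{\bf 1}_a^\top-pI$. For four ordered times with gaps $i,j,l\ge0$, the product of the centered indicators of $a$ has mean $p\,{\bf 1}^\top AH^iAH^jAH^lA{\bf 1}$. Splitting $H^j$ into $p{\bf 1}{\bf 1}^\top$ and the remainder shows that this equals
\[
p^2q_iq_l+p\big(q_iq_jq_l-pq_{i+j}q_l-pq_iq_{j+l}+p^2q_{i+j+l}\big).
\]
Drop the negative terms and sum, using $\sum_{i,j,l}q_{i+j+l}\le p\kappa^3$. This gives $\EE S^4\le Cp^4(t^2\kappa^2+t\kappa^3)\le Cp^4t^2\kappa^2$. By H\"older's inequality,
\[
\EE|S|\ge(\EE S^2)^{3/2}(\EE S^4)^{-1/2}\ge cp\sqrt{t\kappa}.
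\]
Summing over $a$ proves the bound for $t\ge\kappa$.

If $t<\kappa$, repeat the weights $J=\lceil\kappa/t\rceil$ times. By stationarity and the triangle inequality, the mean in question is at least $c\sqrt{Jt\kappa}/J\ge ct/\sqrt2$.

\medskip
\emph{Lemma \ref{win}.} Put $E=\max_I\|e^k\|$ and $R=\frac1\Gamma\sum_I\gamma_k\|\bx^k-x\|$. By \eqref{avg},
\[
\bx^t-x=-\Big(\sum_{k=t_0}^{t-1}\gamma_k\Big)g+d_t,\qquad\|d_t\|\le\Gamma(Z_t+E+LR).
\]
Averaging over $t\in I$ with weights $\gamma_t/\Gamma$ gives $R\le\Gamma(\|g\|+V+LR)$, so $LR\le(\|g\|+V)/9$. This proves \eqref{move}. It also gives $\|d_{t_1}\|\le\Gamma(\|g\|+10V)/9$ and $\|\bx^{t_1}-x\|\le\frac{10}9\Gamma(\|g\|+V)$. By smoothness,
\[
\frac{f(\bx^{t_1})-f(x)}\Gamma\le-\frac89\|g\|^2+\frac{10}9\|g\|V+\frac{10}{81}(\|g\|^2+V^2).
\]
Now $\frac{10}9\|g\|V\le\frac14\|g\|^2+\frac{100}{81}V^2$ yields \eqref{desc}.

\medskip
\emph{Lemma \ref{ext}.} For $y\in X$, let $q_y^\pm(x)=F(y)+\langle\nabla F(y),x-y\rangle\pm\frac12\|x-y\|^2$. Then $q_y^-\le\min\{F,3/2\}$ and $q_y^+\ge\max\{F,-3/2\}$. Therefore
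\[
F_-:=\max\{-2,\max_yq_y^-\}\le F_+:=\min\{2,\min_yq_y^+\}.
\]
Let $G$ be the convex envelope of $F_++\frac12\|\cdot\|^2$, and put $\tilde F=G-\frac12\|\cdot\|^2$. Since $F_-+\frac12\|\cdot\|^2$ is convex, we have $F_-\le\tilde F\le F_+$.

The second differences of $F_++\frac12\|\cdot\|^2$ with increment $d$ are at most $2\|d\|^2$. The same holds for $G$, as one sees by translating a convex combination by $\pm d$. Thus $\tilde F+\frac12\|\cdot\|^2$ is convex and $\tilde F-\frac12\|\cdot\|^2$ is concave, so $\tilde F$ is $1$-smooth. The bounds $q_y^-\le\tilde F\le q_y^+$ fix its gradient at $y$. Finally, $\|\nabla\tilde F\|^2\le2(\tilde F-\inf\tilde F)\le8$.

\subsection{Proof of Theorem \ref{th1}}
Put $N=\lfloor1/(10\gamma L)\rfloor$ and $r=\lfloor c_2\min\{N/\kappa,\sqrt{N/\tau}\}\rfloor$, where $c_2$ is a small absolute constant. If $r=0$, the right side of \eqref{th1r} exceeds $B^2$ for large $C$. If $K<N$, then $\|\nabla f(x^0)\|^2\le2L\Delta\le\Delta/(\gamma K)$. So assume $r\ge1$ and $K\ge N$.

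Apply Lemma \ref{win} to $J=\lfloor K/N\rfloor$ consecutive windows of length $N$. Write $x_w,g_w,Y_w,V_w$ and $\delta_{i,w,t}$ for the quantities of window $w$, where $t\in\{0,\dots,N\}$ is now the offset in the window. Divide the windows into consecutive groups of $r$, the last of which may be shorter. Fix a group $\mathcal G$, and write $|g|^2=\sum_{w\in\mathcal G}\|g_w\|^2$. Define $|Y|$ and $|V|$ in the same way. Let
\[
\Lambda_{i,t}=\max_{s\in\{\pm1\}^M}\Big(\sum_{w\in\mathcal G}\langle s,\delta_{i,w,t}\rangle^2\Big)^{1/2}=\max_{\|v\|=1}\Big\|\sum_{w\in\mathcal G}v_w\delta_{i,w,t}\Big\|_1 ,
\]
and let $\Lambda=\frac1{2m}\sum_i(\Lambda_{i,N}+\frac1N\sum_{t<N}\Lambda_{i,t})$. Each $\Lambda_{i,t}$ depends on only one stream, so its law is unaffected by the coupling.

\textbf{Step 1: $\Lambda$ is small.} For a fixed unit vector $v$, the sum $\sum_wv_w\delta_{i,w,t}$ has the form $\sum_kd_k\nu(j_{i,k})$ with $\sum_kd_k^2\le1/N$. Moreover, $\Lambda_{i,t}/2$ is at most the maximum over a $1/2$-net of the sphere with at most $5^r$ points. Lemmas \ref{conc} and \ref{emp}(a) give
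\[
\EE e^{\alpha\Lambda_{i,t}/2}\le5^r\exp\big(\alpha\sqrt{2\kappa/N}+1+12\alpha^2\tau/N\big).
\]
By convexity, the same bound holds for $\Lambda$. Take $\alpha=300r^{3/2}$, and use $\kappa/N\le c_2/r$ and $\tau/N\le c_2^2/r^2$. For small $c_2$ we get
\[
\Prob\Big(\Lambda>\frac1{30\sqrt r}\Big)\le\exp\big(-5r+r\ln5+1+C\sqrt{c_2}\,r\big)\le e^{-r}.
\]

\textbf{Step 2: a slowly moving iterate collects little error.} We use the little Grothendieck inequality \cite{nesterov} in the following form. If $A\succeq0$ and $\|u_a\|\le1$, then $\sum_{a,b}A_{ab}\langle u_a,u_b\rangle\le2\max_{s\in\{\pm1\}^M}s^\top As$. With $A=\sum_w\delta_{i,w,t}\delta_{i,w,t}^\top$, this gives, for all vectors $u_a$,
\[
\Big(\sum_{w\in\mathcal G}\Big\|\sum_a\delta_{i,w,t}(a)u_a\Big\|^2\Big)^{1/2}\le\sqrt2\,\Lambda_{i,t}\max_a\|u_a\| .
\]
Write $\nabla f_i^a(x_w)$ as its value at the first window of the group plus the successive increments. The first term has norm at most $B$. By \eqref{move}, the increment across window $w$ has norm at most $\|g_w\|+V_w$. Apply the last display to each term and add the results by Minkowski's inequality:
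\[
|Y|\le3\Lambda\big(B+\sqrt r(|g|+|V|)\big).
\]
Put $E=\gamma LB\chi$, which bounds every $\|e^k\|$. If $\Lambda\le1/(30\sqrt r)$, then
\[
|V|\le\sqrt{|\mathcal G|}\,E+\tfrac1{10}\big(B/\sqrt r+|g|+|V|\big),
\]
and hence $|V|^2\le|g|^2/27+B^2/r+4|\mathcal G|E^2$. Otherwise we use $Y_w\le4B$. Since $re^{-r}\le1/r$, Step 1 gives
\[
\EE|V|^2\le\tfrac1{27}\EE|g|^2+C\big(B^2/r+|\mathcal G|E^2\big).
\]

Now sum \eqref{desc} over all windows. There are at most $J/r+1$ groups, and $B^2\le L\Delta\le\Delta/(\gamma N)$. Therefore
\[
\frac1J\sum_w\EE\|g_w\|^2\le C\Big(\frac\Delta{\gamma NJ}+\frac{B^2}{r^2}+E^2\Big).
\]
Since $NJ\ge K/2$ and $r^{-2}\le C(\gamma^2L^2\kappa^2+\gamma L\tau)$, this proves \eqref{th1r}.

\subsection{Proof of Proposition \ref{p1}}
After finitely many steps, time can be cut into windows $I_w$ with $1/(20L)\le\Gamma\le1/(10L)$. Lemmas \ref{conc} and \ref{emp}(a) give $\EE Z_t^2\le C(\kappa+\tau)L^2B^2\sum_{k\in I_w}\gamma_k^2$ throughout window $w$. By Young's inequality, the deterministic bounds on $\|e^k\|$ in \eqref{avg} are square-summable. Hence $\sum_w\EE V_w^2<\infty$, and \eqref{desc} gives $\sum_w\EE\|g_w\|^2<\infty$. For $t\in I_w$, \eqref{move} gives $\|\nabla f(\bx^t)\|\le2\|g_w\|+V_w+Z_t$, which tends to zero in mean square.

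\subsection{Proof of Theorem \ref{th2}}
The instance is a sum of four problems on disjoint sets of coordinates, which we call parts. DMGD acts on each part separately, and the squared gradient norms add. It suffices that at each time one part has a large gradient. Step 2 builds three simple parts. Steps 3--6 build the part responsible for $\kappa$.

\textbf{Step 1: normalization.}
We construct functions $\tilde f$ whose gradient bound and smoothness constant are at most a large absolute constant $C_*$. Then $x\mapsto\frac{B^2}{LC_*}\tilde f(Lx/B)$ satisfies Assumption \ref{a1}. In the new units, the stepsizes, accuracy and gap are $\gamma_kL/C_*$, $C_*\epsilon/B$ and $C_*L\Delta/B^2$. We call them $\gamma_k,\epsilon,\Delta$ again, so $\gamma_0\le1/C_*$ and $\Delta\ge C_*$.

Put $K=\lceil c_0K_\star\rceil$ and $v=4\epsilon$. The constant $c_0$ is chosen last. By \eqref{growth}, we may then assume that
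\begin{equation}\label{small}
\epsilon\ \text{ and }\ \epsilon\ln^2(m\kappa K/\epsilon)\ \text{ are below any prescribed absolute constant.}
\end{equation}
Note also that $M\le2\kappa$.

Let $C_1$ be another large absolute constant. Let $k_1$ be the first time with $\gamma_k<\min\{300\epsilon^2/\trel,\,4\epsilon/\chi\}$. Let $k_2$ be the first time from $k_1$ on with $\gamma_k<C_1\epsilon/\kappa$. Both are capped at $K$. Nodes $2,\dots,m$ read one stationary chain $\xi$. Node 1 reads a stationary chain $\xi'$, specified in Step 3, with $\xi'_k=\xi_k$ for $k<k_1$.

We use three tools.
\begin{itemize}
\item \emph{Eigenvectors.} There are unit vectors $g_a\in\RR^M$ with $\sum_ag_a=0$ and $\sum_bH_{ab}g_b=\lambda_2g_a$. Indeed, the projector on the $\lambda_2$-eigenspace is a polynomial in $H$. Its columns therefore have equal norms, and we normalize them. In the same way, $W$ gives unit vectors $\psi_i\in\RR^m$ for the eigenvalue $\rho$.
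\item \emph{Bumps.} Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. For $\|g\|\le2\delta$, put $\beta_\delta(x;g)=\langle g,x\rangle\,\omega(\|x\|/\delta)$. In any dimension, its value, gradient and Hessian are bounded by $\delta^2$, $C\delta$ and $C$. Its gradient is $g$ for $\|x\|\le\delta/4$, and it vanishes for $\|x\|\ge\delta/2$.
\item \emph{Clocks.} Let $\Psi(0)=0$ and $\Psi'(z)=-\min\{z_+,v\}$. Gradient descent on $\Psi$ from $z^0=v\prod_{k<t}(1+\gamma_k)^{-1}$ has $z^t=v$, and $z^{k+1}=z^k+\gamma_kv$ for $k\ge t$. We call this a clock started at time $t$.
\end{itemize}

\textbf{Step 2: times outside $[k_1,k_2)$.}

\emph{(i) Times $k<k_1$ with $\gamma_k\ge300\epsilon^2/\trel$.} Let $f_i^a(x)$ be $\langle g_a,x\rangle$ plus the Huber function, which equals $\|x\|^2/2$ on the unit ball and $\|x\|-1/2$ outside. Start at a unit vector orthogonal to all $g_a$. The gap is $1/2$. Up to time $k_1$ all nodes agree, they stay in the unit ball, and
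\[
\nabla f(x^k)=x^k,\qquad x^{k+1}=(1-\gamma_k)x^k-\gamma_kg_{\xi_k}.
\]
If $\sum_{l<k}\gamma_l\le1$, the component of $x^k$ along $x^0$ is at least $1/4$. Otherwise, take a final interval $I$ of $\{0,\dots,k-1\}$ with $\sum_I\gamma_l\in[1/2,1]$. For $l\in I$, the weight of $-g_{\xi_l}$ in $x^k$ is at least $\gamma_l/4$. Also $|I|\le\trel/(300\epsilon^2)$ and $\EE\langle g_{\xi_j},g_{\xi_l}\rangle=\lambda_2^{|j-l|}\ge0$. By \eqref{corr},
\[
\EE\|x^k\|^2\ge\frac{1/64}{2+4/(300\epsilon^2)}>\epsilon^2 .
\]

\emph{(ii) Times $k<k_1$ with $\gamma_k\ge4\epsilon/\chi$.} Start at $0$, and let $f_i^a(x)=\varphi(\langle\psi_i,x\rangle)+\beta_\epsilon(x;g)$ with $\|g\|=2\epsilon$. Here $\varphi$ is convex, $1$-Lipschitz, $1$-smooth and bounded below. It is the identity on a half-line containing all arguments that can occur before time $K$. Since $\varphi(t)\ge t$, the gap is at most $\epsilon^2$.

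Write ${\bf x}^k(i)=-\alpha_k\psi_i+d^k(i)$, where $\alpha_0=0$ and $\alpha_{k+1}=\rho\alpha_k+\gamma_k$. Then $d^k$ is driven only by the bump. As long as $\gamma_k\ge4\epsilon/\chi$, the sequence $\alpha_k$ gains at least $3\gamma_k/4$ per step until it reaches $\epsilon$, and then it stays at least $\epsilon$. The stepsizes used while $\alpha_k<\epsilon$ thus sum to at most $2\epsilon+\gamma_0$. During that period,
\[
\max_i\|d^k(i)\|\le C\epsilon(2\epsilon+\gamma_0)\le\epsilon/4 .
\]
Afterwards, by induction, all nodes lie outside the bump and $d^k$ is only averaged. So $\|\bx^k\|\le\epsilon/4$ and $\|\nabla f(\bx^k)\|=2\epsilon$.

\emph{(iii) Times $k_2\le k<K$.} Give all nodes a clock started at $k_2$, with derivative changed to $-\min\{z_+,v,(\Delta/(2v)-z)_+\}$. The gap is at most $\Delta/2$. In this range $\gamma_k\le C\Delta/(\epsilon^2K_\star)$, so $v^2\sum_{k_2\le l<k}\gamma_l\le\Delta/4$ for small $c_0$. The gradient therefore has norm $v$ throughout.

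\textbf{Step 3: phases and the coupling.}
Split $[k_1,k_2)$ into \emph{levels}. A level is a maximal interval on which $\gamma_k\in[\gamma,2\gamma)$ for some power of two $\gamma$. There are at most $C\ln(\kappa/\epsilon)$ levels. Put $\ell=13+80/c_1$, and for each level define
\[
Q=\Big\lceil\frac{100\ell}{\gamma v}\Big\rceil,\quad N=\Big\lfloor\frac1{1000\ell\gamma v}\Big\rfloor,\quad D=2Q+N,\quad\zeta=\frac{20}{c_1\gamma\mu(N)} .
\]
The definitions of $k_1$ and $k_2$ give
\begin{equation}\label{range}
\gamma_k\le300\epsilon^2,\quad\gamma_k\chi\le v,\quad\min\{N,\kappa\}\ge\frac{c\trel}\epsilon,\quad\zeta\le C\max\{\epsilon,C_1^{-1/2}\}.
\end{equation}
In particular, $\zeta$ is as small as we wish.

Cut each level into \emph{phases} of $D$ steps and a shorter remainder. Every phase except the first of its level is called \emph{active}. An active phase $p$ begins at a time $t_p$. It consists of $Q$ steps, then a middle interval $J_p$ of $N$ steps, then $Q$ more steps. The symbols $\gamma,Q,N,D,\zeta$ always refer to the level of the phase under discussion. Let $s_p\in\{\pm1\}^M$ be the sign vector of $\sum_{k\in J_p}\gamma_k\nu(\xi_k)$, with zeros given the sign $+1$.

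Let $\eta>0$ be a small absolute constant, fixed in Step 5. The \emph{good event} is that the following hold for every active phase.
\begin{itemize}
\item[(G1)] $\zeta\|\sum_{k\in J_p}\gamma_k\nu(\xi_k)\|_1\ge10$, and $\zeta\|\sum_{k\in I}\gamma_k\nu(\xi_k)\|_1\le\ell-3$ for every initial segment $I$ of $J_p$.
\item[(G2)] $\zeta|\sum_{k\in I}\gamma_k\langle s_p,\nu(\xi_k)\rangle|\le\eta$ for every interval $I$ within the first $Q$ or the last $Q$ steps of the phase.
\item[(G3)] $\xi'_{k-D}=\xi_k$ for all $k\in J_p$.
\end{itemize}

By Lemma \ref{emp}(b), the first quantity in (G1) has mean at least $20$, and the others have mean at most $\ell-13$. For (G2), condition on $(\xi_k)_{k\in J_p}$, which fixes $s_p$. The later states form a chain with matrix $H$. By reversibility, so do the earlier states read backwards. The signed sums in (G2) have stationary mean zero.

In all these cases Lemma \ref{conc} applies with
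\[
\sigma^2\le16\tau\zeta^2\gamma^2D\le\frac{C\tau}{\min\{N,\kappa\}}\le C\epsilon\ln(2M).
\]
There are at most $2K^2$ inequalities. By \eqref{small}, (G1) and (G2) hold with probability at least $3/4$.

To arrange (G3), condition on the common initial segment $(\xi_k)_{k<k_1}$. Each interval $J_p$ is preceded by a gap of at least $Q$ steps, and so is each interval $J_p-D$. On either family of intervals, the law of the chain is therefore within $\sum_p2^{-\lfloor Q/\tau\rfloor}\le1/8$ in total variation of the law of independent stationary pieces. Here we used \eqref{small} and \eqref{range}. Couple the two restrictions maximally, and complete each path from its own conditional law. Both $\xi$ and $\xi'$ then have exactly the law of the stationary chain, and (G3) holds with probability at least $3/4$. The good event has probability at least $1/2$.

For a constant stepsize, either $[k_1,k_2)$ is empty and we take $\xi'=\xi$, or $k_1=0$ and there is a single level. In the second case we take $\xi'_k=\xi_{k+D}$, and (G3) always holds.

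\textbf{Step 4: the functions of the fourth part.}
The coordinates are a clock $z$ started at $k_1$ and, for each active phase, a record $u_p=(u_k)_{k\in J_p-D}$ and a vector $y_p\in\RR^{6M}$. The last two start at $0$. Node 1 will write its samples into $u_p$ and then move $y_p$ slightly in a direction that encodes $s_p$. When the other nodes read the same samples, they push $y_p$ uphill.

Choose unit vectors $q_s\in\RR^{6M}$, $s\in\{\pm1\}^M$, at mutual distance at least $1$. A greedy packing of the normalized discrete cube provides them, since a Hamming ball of relative radius $1/4$ contains at most a fraction $e^{-6M/8}<2^{-M}$ of the cube.

\emph{The hill.} Let $\Gamma_p$ be the sum of the stepsizes in phase $p$, and put $A_p=13\ell-v+v\Gamma_p\in[200\ell,414\ell]$. Define an odd function by
\[
b_p(r)=\min\{r,v,(13\ell-r)_+\}-vA_p\big(1-|r-6\ell-1|\big)_+\qquad(r\ge0),
\]
and put $U_p(r)=-\int_0^rb_p$. The function $b_p$ is $1$-Lipschitz and bounded by $414\ell v$. The choice of $A_p$ gives
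\begin{equation}\label{gain}
U_p(r)=v^2\Gamma_p\qquad\text{for }r\ge13\ell .
\end{equation}
Thus climbing the hill restores exactly the objective value that the clock loses during the phase.

\emph{The push.} Fix a smooth even function $R$ that is constant near $0$, vanishes outside $(-4\ell,4\ell)$, and has $R'=-1$ on $[\ell,3\ell]$. Put
\[
\mathsf P_p^a(y_p)=-\frac{m\zeta}{m-1}\sum_s\langle s,\nu(a)\rangle\,R(\|y_p-8\ell q_s\|).
\]
The terms live in disjoint open balls. The half-line $\{rq_s:r\ge-1\}$ meets only the ball belonging to $s$. The function $h(r):=R'(r-8\ell)$ vanishes outside $(4\ell,12\ell)$ and equals $1$ on $[5\ell,7\ell]$.

\emph{The record.} Let $z^k$ be the deterministic clock values. Put $\delta=\gamma v$, $\delta'=\gamma\delta/(mM)$, and
\[
\mathsf R_p^a=\sum_{k\in J_p-D}\beta_\delta\big((z-z^k,u_k);(0,-a\delta/M)\big).
\]

\emph{The seed.} For a word ${\bf a}=(a_k)_{k\in J_p-D}$ of states, let $\hat u({\bf a})$ have entries $\gamma_k\delta a_k(W^{t_p-k-1})_{11}/M$. Since $W\succeq0$, we have $(W^j)_{11}\ge1/m$. Distinct words therefore give points at distance at least $\delta'$. Let $s({\bf a})$ be the sign vector of $\sum_{k\in J_p}\gamma_k\nu(a_{k-D})$, and put
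\[
\mathsf S_p=\sum_{\bf a}\beta_{\delta'}\big((z-z^{t_p},\,u_p-\hat u({\bf a}),\,y_p);(0,0,-\delta'q_{s({\bf a})})\big).
\]

Finally, define
\[
F_1^a=\Psi(z)+\sum_p\big[U_p(\|y_p\|)+\mathsf R_p^a+\mathsf S_p\big],\qquad
F_i^a=\Psi(z)+\sum_p\big[U_p(\|y_p\|)+\mathsf P_p^a\big]\quad(i\ge2).
\]
Bumps attached to different times occupy disjoint ranges of $z$, and bumps attached to different words are disjoint. The remaining terms act on separate coordinates for different phases. Hence every $F_i^a$ is $C$-smooth.

\textbf{Step 5: the trajectory on the good event.}
We run DMGD on the $F_i^a$ until time $k_2$. By induction, every node has $z=z^k$ at time $k$, and node 1 is either outside all bumps or at the center of one. In particular, no bump disturbs the clock.

At a time $k\in J_p-D$, node 1 writes $\gamma_k\delta\xi'_k/M$ into $u_k$. This coordinate is only averaged afterwards. At time $t_p$, node 1 therefore holds $\hat u({\bf a})$ for the word that it has read, and $y_p$ is still $0$ at all nodes. By (G3), $s({\bf a})=s_p$. So at time $t_p+1$, node 1 has $y_p=\gamma_{t_p}\delta'q_{s_p}$ and the other nodes have $y_p=0$.

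From then on, node $i$ has $y_p=r^k(i)q_{s_p}$. With $\sigma_k=\langle s_p,\nu(\xi_k)\rangle\in[-2,2]$,
\begin{equation}\label{scalar}
r^{k+1}(i)=\sum_lw_{il}r^k(l)+\gamma_kb_p(r^k(i))+\gamma_k1_{\{i\ge2\}}\frac{m\zeta}{m-1}\sigma_kh(r^k(i)).
\end{equation}
This description is valid while all $r^k(i)\ge-1$, which the analysis of \eqref{scalar} below confirms.

\emph{The nodes stay together.} Let $\bar r^k$ be the mean of the $r^k(i)$, and put $\varrho_k=\|r^k-\bar r^k{\bf 1}\|$. The forces in \eqref{scalar} come from one $2$-Lipschitz function of $r^k(i)$, apart from a term of size $C\zeta$ at node 1. By \eqref{range},
\[
\varrho_{k+1}\le(\rho+2\gamma_k)\varrho_k+C\gamma_k\zeta\le\Big(1-\frac1{2\chi}\Big)\varrho_k+\frac{C\zeta v}\chi .
\]
For small $\zeta$, induction gives $\varrho_k\le v/100$. Consequently
\begin{equation}\label{mean}
\bar r^{k+1}=\bar r^k+\gamma_k\big(b_p(\bar r^k)+\zeta\sigma_kh(\bar r^k)+e_k\big),\qquad|e_k|\le v/50 .
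\end{equation}

\emph{Removing the noise outside $J_p$.} We use a discrete version of the transformation of Doss and Sussmann \cite{doss,sussmann}. Let $\Phi(t,r)$ be the flow of $\dot r=h(r)$. It satisfies $\partial_t\Phi=h(r)\partial_r\Phi$, and it fixes every point outside $(4\ell,12\ell)$. Choose $\eta$ so that $|\Phi-r|\le0.1$ and $|\partial_r\Phi-1|\le0.1$ for $|t|\le\eta$.

Within the first or the last $Q$ steps of the phase, let $S_k$ be the running sum of $\zeta\gamma_l\sigma_l$ over $l<k$, started at $t_p+1$ or at the end of $J_p$, respectively. Put $w_k=\Phi(-S_k,\bar r^k)$. By (G2), $|S_k|\le\eta$. In the Taylor expansion of $w_{k+1}-w_k$, the first-order terms containing $\sigma_k$ cancel:
\[
w_{k+1}-w_k=\gamma_k\,\partial_r\Phi(-S_k,\bar r^k)\big(b_p(\bar r^k)+e_k\big)+O(\gamma_k^2).
\]
Since $\gamma_k\le300\epsilon^2$, each step of $w$ has size less than $0.1$, and
\begin{equation}\label{drift}
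b_p(\bar r^k)\ge\frac v2\ \Rightarrow\ w_{k+1}\ge w_k+\frac{\gamma v}4,\qquad b_p(\bar r^k)\le-\frac v2\ \Rightarrow\ w_{k+1}\le w_k .
\end{equation}

\emph{The first $Q$ steps.} Initially $\bar r\ge\gamma^3v/(m^2M)$. While $\bar r^k\le v/2$, all nodes lie in $[-v,v]$, so $\bar r^{k+1}=(1+\gamma_k)\bar r^k$ exactly. Thus $\bar r$ passes $v/2$ within $C\gamma^{-1}\ln(m\kappa/\epsilon)\le1/(\gamma v)$ steps.

The first case of \eqref{drift} applies whenever $w_k\in[v/2,6\ell-0.1]$. The second applies whenever $w_k\in[6\ell+0.5,6\ell+1]$. So $w$ enters $[6\ell-1,6\ell+1]$ within $24\ell/(\gamma v)$ further steps and remains there. When $J_p$ begins, $|\bar r-6\ell|\le2$.

\emph{The middle interval.} Over $J_p$, the terms $b_p+e_k$ in \eqref{mean} move $\bar r$ by at most $2\gamma N(414\ell v+v/50)\le1$ in total. By (G1) and induction, $\bar r$ stays in $[5\ell,7\ell]$, where $h=1$. The noise contributes
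\[
\zeta\sum_{k\in J_p}\gamma_k\sigma_k=\zeta\Big\|\sum_{k\in J_p}\gamma_k\nu(\xi_k)\Big\|_1\ge10 .
\]
At the end of $J_p$ we have $\bar r\ge6\ell+7$, which is beyond the hill.

\emph{The last $Q$ steps and afterwards.} The first case of \eqref{drift} now applies until $\bar r\ge13\ell-v/2$. This takes at most $Q/2$ steps. All nodes then lie in $[13\ell-v,\infty)$. On this half-line $h=0$ and the force is $d^k(i):=(13\ell-r^k(i))_+\ge0$, so the nodes never leave it. Coordinatewise,
\[
d^{k+1}\le\big((W-\gamma_kI)d^k\big)_+,\qquad\text{so}\qquad\|d^{k+1}\|\le(1-\gamma_k)\|d^k\|.
\]
By \eqref{small}, from the end of the phase onward,
\begin{equation}\label{done}
\|d^k\|\le\sqrt m\,v\,e^{-\gamma Q/2}\le1/K .
\end{equation}

\textbf{Step 6: boundedness.}
Let $X$ be the finite set of all local iterates and averages that occur up to time $k_2$ on the good event. We claim that $|F_i^a|\le C$ and $\|\nabla F_i^a\|\le C$ on $X$.

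At time $k$, the clock contributes $-v^2\sum_{k_1\le l<k}\gamma_l+O(v^2)$ to the value. By \eqref{gain} and \eqref{done}, each finished active phase contributes $v^2\Gamma_p+O(K^{-2})$ to the value and $O(1/K)$ to the gradient. Future phases have $y_p=0$. The current phase and the bumps contribute $O(1)$.

The loss of the clock is thus cancelled, except during the current phase and during the first phase and the remainder of each level. These periods cost at most $Cv\ln(\kappa/\epsilon)\le C$ in total. This proves the claim.

Apply Lemma \ref{ext} to each $F_i^a/C$, and let $f_i^a$ be $C$ times the result. The values, gradients and smoothness constants of the $f_i^a$ are bounded everywhere by an absolute constant that does not depend on $C_*$. On the good event, they produce the same iterates as the $F_i^a$ until time $k_2$, and the same gradients at the averages. For $k_1\le k<k_2$,
\[
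\partial_zf(\bx^k)=-v+O(\gamma_{k_1}v)\le-2\epsilon .
\]
Hence $\EE\|\nabla f(\bx^k)\|^2\ge2\epsilon^2$ at these times.

The four parts together cover every $k<K$. Their gaps sum to at most $C+\Delta/2\le\Delta$, and each $f_i$ is bounded below. Their dimensions sum to at most $C(m+MK)$. This proves the theorem.

\subsection{Proof of Theorem \ref{th3}}
Let $A\in\{1,\dots,M\}^{m\times K}$ be a possible array of selected states. It determines the whole trajectory, and so it determines $g_k=\nabla f(\bx^k)$ and $G_A=\sum_{k<K}\|g_k\|^2$. For fixed $A$, define a function of stream $i$ alone:
\[
\phi_{i,A}=\frac1T\sum_{k<K}\ \sum_{t=kT}^{kT+T-1}\big\langle g_k,\nabla f_i(\bx^k)-\nabla f_i^{j_{i,t}}(\bx^k)\big\rangle .
\]
Its stationary mean is zero, and Lemma \ref{conc} applies with $\sigma^2=4\tau B^2G_A/T$. For $\alpha=T/(48\tau B^2)$, we obtain $\EE\exp(\alpha(\phi_{i,A}-G_A/4))\le e$. There are $M^{mK}$ arrays, so Jensen's inequality gives
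\begin{equation}\label{count}
\EE\max_A\big(\phi_{i,A}-G_A/4\big)\le\frac{1+mK\ln M}\alpha .
\end{equation}

Now let $A$ be the array actually selected. Equation \eqref{avg} holds with the selected states, and each step has length at most $\gamma B$. Apply the smoothness inequality at step $k$, and average over the current selections given the entire streams and all earlier selections. Using $|\langle g_k,e^k\rangle|\le\|g_k\|^2/4+(\gamma LB\chi)^2$ and summing over $k$, we get
\[
\frac34\EE G_A\le\frac\Delta\gamma+K\Big(\frac{\gamma LB^2}2+\gamma^2L^2B^2\chi^2\Big)+\frac1m\sum_i\EE\phi_{i,A}.
\]
Insert \eqref{count}, move $\EE G_A/4$ to the left, and divide by $K/2$.

\subsection{Proof of Proposition \ref{p2}}
Take i.i.d.\ sampling on $M=\lfloor\exp(c\epsilon^{-1/2})\rfloor$ states. Then $K_\star=\epsilon^{-4}+M\epsilon^{-3}$. For small $c$ and $\epsilon$, condition \eqref{growth} holds and $c_0K_\star>M+1$. Apply Theorem \ref{th2}. Replace each sample $j_{i,k}$ by a uniform point of the $j_{i,k}$-th of $M$ equal subintervals of $[0,1]$, using fresh randomness. Give node $i$ the loss $f_i^a$ on the $a$-th subinterval. Each stream is now i.i.d.\ uniform on $[0,1]$, and the objective and the iterates are unchanged.

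\section{Conclusions}
On smooth finite sums with bounded gradients, DMGD converges however its streams are coupled. The price is a term governed by the whole spectrum of the chain. Under the symmetry and growth conditions of Theorem \ref{th2}, no nonincreasing stepsize sequence bounded by $1/L$ avoids this term. Random thinning replaces it by a bound that is logarithmic in the number of states.

Three problems remain. The first is to close the gap between $\tau$ and $\trel$ in the $\epsilon^{-4}$ term. The second is to identify the exact replacement for $\kappa$ when the chain has no symmetry. The third is the optimal complexity over all algorithms, since our lower bound concerns DMGD and we do not claim that Theorem \ref{th3} is tight.

\end{document}
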